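# An Exact Bayesian Analogue of Classical Adaptive Quadrature

Claude

*Autonomous unpublished manuscript*

## Abstract

*Bayesian cubature* (BC) recovers many classical integration rules as posterior means, but those rules are non-adaptive. The methods in everyday use bisect wherever a local error estimate is large, and Fisher et al. (2020) gave evidence that such methods have no direct Bayesian analogue. We show that the adaptive trapezoidal and Simpson methods, with an even number of subintervals in the local rule, do have one. First, we construct a prior with full support on $C([0,1])$ under which, for all tolerances simultaneously, the classical algorithm is the essentially unique minimiser of mean squared error plus expected cost. The minimum is exact, and is taken over all sequential procedures with arbitrary nodes, stopping rules and estimators. Second, we show that the posterior variance is a weighted sum of squares of the classical local error estimates, and that minimising its expectation recovers the classical choice of which interval to bisect. Third, we show that under this prior adaptive methods converge exponentially, while non-adaptive methods converge at best polynomially.

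## 1 Introduction

This paper concerns the approximation of

$$
I(f):=\int_D f(x)\,\mathrm dx,\qquad D=[0,1],
$$

from evaluations of a continuous function $f$. The classical approach is recursive. Two quadrature rules are compared on an interval, and the interval is bisected if they disagree by more than a tolerance (Lyness, 1969). *Bayesian cubature* (BC) instead places a prior on $f$. The estimate, the error assessment, the evaluation points and the decision to stop are then all derived from the posterior.

Diaconis (1988) proposed understanding a classical method by finding a prior from which it can be derived. For a non-adaptive rule, this means matching its weights. For an adaptive algorithm, the prior must also explain where the algorithm evaluates $f$ and when it stops. Moreover, one prior should serve for every tolerance, since beliefs about $f$ do not depend on the accuracy requested.

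Fisher et al. (2020) asked whether the adaptive trapezoidal method has a Bayesian analogue. They proved that the Gaussian priors associated with the trapezoidal rule give positive mass to integrands on which the method fails, and took this as evidence that it does not. Other work on the question can be grouped as follows.

**Non-Adaptive Rules as BC:** The trapezoidal rule is a posterior mean under Wiener measure (Suldin, 1959; Diaconis, 1988). Karvonen et al. (2018) showed that every non-adaptive linear rule is a posterior mean for some prior; see also Mahsereci and Karvonen (2026). These priors are Gaussian, so the posterior variance does not depend on the observed values and gives no reason to adapt (Wasilkowski, 1986; Ritter, 2000).

**Adaptive BC:** Adaptation has been obtained from transformed Gaussian processes (Gunter et al., 2014; Kanagawa and Hennig, 2019), non-stationary kernels (Fisher et al., 2020) and tree-based models (Zhu et al., 2020; Weiland et al., 2026). Some of these methods resemble classical adaptive algorithms, but they do not reproduce them.

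**Analysis of Adaptive Methods:** Gao (1989) gave a probabilistic foundation for local error criteria. Novak (1992) and Wasilkowski and Gao (1992) showed that adaptation can help on average under non-Gaussian measures. Plaskota (2015) compared subdivision strategies for Simpson's rule asymptotically. We know of no earlier result in which a classical recursive method is exactly optimal among all sequential procedures.

**Outline:** Section 2 recalls the classical algorithms and the decision problem. Section 3 states our main result, that each algorithm is the Bayes procedure for a single prior at every tolerance. Section 4 constructs the prior and describes the resulting BC method. Proofs are in the appendices.

## 2 Background

Section 2.1 fixes notation for the classical methods, and Section 2.2 defines the class of procedures with which they will be compared.

### 2.1 Classical Adaptive Quadrature

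Fix $r\in\{1,2\}$, an even integer $m\ge2$ and $\rho>0$. A *cell* is a closed dyadic interval $J\subseteq D$, of length $2^{-d(J)}$, and $d(J)$ is its *depth*. Its two halves are its children, and $J^-$ denotes its parent.

Let $Q_1(J)$ and $Q_2(J)$ be the composite trapezoidal ($r=1$) or Simpson ($r=2$) approximations to $\int_Jf$ on $m+1$ and $2m+1$ equally spaced points. The signed local error estimate is

$$
\epsilon_J=\epsilon_J(f):=Q_2(J)-Q_1(J).
$$

> **Algorithm 1.** $\mathtt{Adap}(J,\tau)$
>
> 1. If $|\epsilon_J|<\tau$, return $Q_2(J)$.
> 2. Otherwise return $\mathtt{Adap}(J',\rho\tau)+\mathtt{Adap}(J'',\rho\tau)$, where $J',J''$ are the children of $J$.

Write $\mathtt{Adap}_\tau$ for the call on $D$, with function values stored for reuse. For $r=1$ this is the method $\mathtt{AdapTrap}_{\rho,m,2}$ of Fisher et al. (2020). For $r=m=2$ and $\rho=1/2$ it is the textbook adaptive Simpson method without extrapolation, with the customary factor 15 absorbed into $\tau$.

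**Notation.** Put $h_J:=2^{-d(J)}/(2m)$. For $J\ne D$, let $X_J$ be the set of the $m$ odd multiples of $h_J$ in $J$. These *nodes* are the new evaluation points needed when $J$ is visited. Each node belongs to exactly one $X_J$.

A *tree* $T$ is a finite set of cells obtained from $\{D\}$ by repeatedly adding both children of a leaf. For a node $x\in X_J$, we write $x\notin T$ to mean $J\notin T$. Since $Q_2(J)=Q_1(J')+Q_1(J'')$, the classical estimate on $T$ is

$$
Q_T:=\sum_{J\text{ leaf of }T}Q_2(J)=Q_2(D)+\sum_{J\in T\setminus\{D\}}\epsilon_J. \tag{1}
$$

Define

$$
\eta_J:=\rho^{-d(J)}|\epsilon_J|,\qquad \mu_J:=\min_{K\supseteq J}\eta_K .
$$

Then $\mathtt{Adap}_\tau$ visits a cell $J\neq D$ if and only if $\mu_{J^-}\ge\tau$.

Let $\phi(t):=\max(0,1-|t|^r)$. The hierarchical basis function at $x\in X_J$ is $\Lambda_x(y):=\phi((y-x)/h_J)$, and it satisfies

$$
\epsilon_K(\Lambda_x)=I(\Lambda_x)\,\mathbf 1[K=J]. \tag{2}
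$$

Indeed, $\Lambda_x$ vanishes at all points used by $Q_1(J)$ or by another cell of depth at most $d(J)$. It is integrated exactly by $Q_2(J)$ and by both rules on every deeper cell.

Finally, let $f_0$ be the piecewise linear or piecewise quadratic interpolant underlying $Q_2(D)$. Then $I(f_0)=Q_2(D)$, and $\epsilon_K(f_0)=0$ for $K\ne D$.

### 2.2 Bayes Procedures

As in Fisher et al. (2020), all methods start from common initial data. We take these to be the $2m+1$ values used by $Q_2(D)$.

A *procedure* then evaluates $f$ at points $y_1,y_2,\ldots\in D$, stops after $N$ further evaluations and returns an estimate $\hat I$. Each of these decisions may be any measurable function of the values seen so far and of independent auxiliary randomness. Given a prior $\mathbb P$ and a cost $c>0$ per evaluation, its risk is

$$
R_c:=\mathbb E\big[(\hat I-I(f))^2\big]+c\,\mathbb E[N].
$$

A *Bayes procedure* minimises $R_c$ over all procedures. It is the ideal, non-myopic BC method for $\mathbb P$.

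## 3 A Bayesian `AdapTrap`

We require the prior to have full support in $C(D)$ with the supremum norm. This excludes trivial constructions, such as priors under which the algorithm never subdivides. It also excludes Gaussian priors, by a standard argument (cf. Wasilkowski, 1986).

**Proposition 3.1.** *Under a Gaussian prior with full support, $\mathtt{Adap}_\tau$ is not a Bayes procedure for any $\tau,c>0$.*

Our main result shows that this obstruction does not extend to general priors.

**Theorem 3.2.** *Fix $r\in\{1,2\}$, an even $m\geq 2$, $\rho>0$ and $\lambda>0$. There is a prior $\mathbb P$ with full support in $C(D)$ and $\mathbb E[I(f)^2]<\infty$ such that the following hold for every $\tau>0$.*

1. *$\mathtt{Adap}_\tau$ terminates almost surely and is a Bayes procedure for the cost $c=\lambda\tau^2/(2m)$.*
2. *Every Bayes procedure for this cost almost surely evaluates the same set of points as $\mathtt{Adap}_\tau$ and returns the same value.*
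3. *The error of $\mathtt{Adap}_\tau$ exceeds $\tau$ in absolute value with probability at most $2\lambda$.*

Every $c>0$ corresponds to some $\tau$. Thus, up to the order of evaluation, the Bayes procedures for $\mathbb P$ are exactly the classical algorithms. In particular, no procedure whose expected number of evaluations is at most that of $\mathtt{Adap}_\tau$ has a smaller mean squared error.

The theorem is consistent with Proposition 3.1 of Fisher et al. (2020). The set of integrands on which $\mathtt{Adap}_\tau$ fails contains an open set, so every prior with full support gives it positive mass. Theorem 3.2 shows that this does not prevent a direct Bayesian analogue, and that the mass can be made small uniformly in $\tau$.

## 4 The Bayesian Cubature Method

The prior is a random sum of bumps, one for each node. It combines three familiar ideas: spike-and-slab coefficients (Abramovich et al., 1998), branching process priors on trees (Chipman et al., 1998), and dependence of fine coefficients on coarse ones (Crouse et al., 1998).

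Two further ingredients address shortcuts that a competing procedure could otherwise take. It could evaluate near a node, at a point that is also a node of a finer cell, and so test two coefficients at once. We prevent this by giving the bumps random holes. It could also abandon a cell after seeing one non-zero coefficient and move directly to the children. We prevent this with *decoys*, which are pairs of coefficients that cancel in $\epsilon_J$.

### 4.1 Random Bumps

The holes can be introduced without changing any classical error estimate.

**Lemma 4.1.** *There is a random continuous function $\Psi:\mathbb R\to\mathbb R$, with countably many possible values, such that:*

* *(a) $\Psi(0)=1$, and $\Psi(t)=0$ for $|t|\ge1-2^{-5}$.*
* *(b) $\mathbb P(\Psi(t)=0)\ge4^{-\ell}$ whenever $\ell\ge7$ is an integer and $|t|\ge2^{-\ell}$.*
* *(c) For every node $x\in X_J$, the function $\psi_x(y):=\Psi((y-x)/h_J)/I(\Lambda_x)$ satisfies $I(\psi_x)=1$ and $\epsilon_K(\psi_x)=\mathbf 1[K=J]$ for all cells $K$.*

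### 4.2 A Branching Process Model

We use the following constants, which have not been optimised:

$$
\beta:=\frac{2^{-19}}m,\qquad q:=\frac{\beta}{m^2},\qquad p:=\frac{\beta q}{4m},\qquad \kappa:=\sqrt{\frac{\lambda}{2mp}}.
$$

Draw the following independently:

* the $2m+1$ initial values, from $\mathcal N(0,1)$, which determine $f_0$;
* for each node $x$, a copy $\Psi_x$ of $\Psi$, which determines $\psi_x$;
* for each node $x$, variables $B_x\sim\mathrm{Bernoulli}(p)$ and $\xi_x\sim\mathcal N(0,1)$;
* for each pair $x<x'$ in the same $X_J$, a variable $C_{xx'}\sim\mathrm{Bernoulli}(q)$ and a variable $\zeta_{xx'}$ with density $\frac12e^{-|t|}$.

Put $C_{x'x}:=C_{xx'}$ and $\zeta_{x'x}:=-\zeta_{xx'}$. For $x\in X_J$, define

$$
W_x:=B_x\xi_x+\sum_{x'\in X_J\setminus\{x\}}C_{xx'}\zeta_{xx'},\qquad s_x:=s_J:=\kappa\mu_{J^-}.
$$

The prior $\mathbb P$ is the law of

$$
f:=f_0+\sum_x s_xW_x\psi_x. \tag{3}
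$$

By Lemma 4.1(c) and cancellation of the decoys,

$$
\epsilon_D(f)=\epsilon_D(f_0),\qquad \epsilon_J(f)=s_J\sum_{x\in X_J}B_x\xi_x\quad(J\neq D). \tag{4}
$$

These identities define the scales $s_J$ recursively in depth, so the construction is not circular.

Call a cell $J\ne D$ *fertile* if $B_x=1$ for some $x\in X_J$. Call it *live* if all its strict ancestors other than $D$ are fertile. We have $s_J=0$ unless $J$ is live, and $s_J\le\kappa|\epsilon_D|$ always. The expected number of live cells at depth $n$ is at most $2(2mp)^{n-1}$. Hence (3) is almost surely a finite sum, and $\sum_x\mathbb E[s_x^2]<\infty$.

**Lemma 4.2.** *The prior $\mathbb P$ has full support in $C(D)$.*

For a tree $T$, let $\mathcal F_T$ be generated by $f_0$ and all variables attached to cells of $T$. From (1), (3) and (4),

$$
I(f)=Q_T+\sum_{x\notin T}s_xB_x\xi_x. \tag{5}
$$

Each $s_x$ depends only on strictly coarser cells. The summands in (5) are therefore centred and orthogonal given $\mathcal F_T$, and

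$$
\mathbb E[I(f)\mid\mathcal F_T]=Q_T,\qquad \mathbb V[I(f)\mid\mathcal F_T]=p\sum_{x\notin T}\mathbb E[s_x^2\mid\mathcal F_T]. \tag{6}
$$

In particular, $\mathbb E[I(f)^2]<\infty$.

### 4.3 Posterior Uncertainty and Selection of Points

Although the prior is not Gaussian, the posterior mean and variance are expressed through quantities that the classical algorithm already computes.

**Theorem 4.3.** *Let a tree $T$ be grown by bisections, with each bisection and the decision to stop based on the values seen so far. Let $\mathcal D_T$ be the resulting data.*

1. *There are constants $v_n\in[1,1+10^{-12}]$, $n\geq0$, such that*
$$
\mathbb E[I(f)\mid\mathcal D_T]=Q_T,\qquad \mathbb V[I(f)\mid\mathcal D_T]=\lambda\sum_{J\text{ leaf of }T}v_{d(J)}\,\mu_J^2 .
$$
*When $\mathtt{Adap}_\tau$ terminates, $\mu_J=\rho^{-d(J)}|\epsilon_J|$ at every leaf.*
2. *Among all ways of making $2m$ further evaluations in $D$, sequentially or as a batch, the expected posterior variance is minimised by bisecting a leaf with the largest $\mu_J$.*
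3. *If every earlier bisection was made at a leaf with the largest $\eta_J$, then any current leaf with the largest $\eta_J$ also has the largest $\mu_J$.*

For $\rho=\lambda=1$, the posterior standard deviation at termination is $(\sum_J\epsilon_J^2)^{1/2}$ to within a relative error of $10^{-12}$. In the same case, the batch version of the minimum expected variance acquisition function bisects the interval with the largest error estimate. This is the subdivision strategy used in `QUADPACK` (Piessens et al., 1983).

Local adaptation also has a large benefit under this prior.

**Proposition 4.4.** *Let $\rho\le1$. There are $C,\gamma,\gamma'>0$ such that, for every $n\ge1$, some procedure with $N\le n$ has mean squared error at most $Ce^{-\gamma n}$, whereas every estimator based on $n$ further points fixed in advance has mean squared error at least $C^{-1}n^{-\gamma'}$.*

## 5 Conclusion

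The adaptive trapezoidal and Simpson methods can be derived from a prior. Their nodes, stopping rule and output together solve one sequential decision problem exactly, at every tolerance, and their local error estimates determine the posterior variance. This answers the question of Fisher et al. (2020) for bisection with even $m$.

The result has limits. The prior is very sparse and is tied to the dyadic grid, so it establishes existence and is not proposed as a model for typical integrands. Its guarantees are averages and do not bound the error for a fixed $f$. The proof does not cover odd $m$, subdivision into more than two parts, Gauss–Kronrod pairs or higher dimensions. It would be interesting to know whether exact optimality is possible in those cases, and whether some sparsity is necessary.

# Appendices

* Appendix A constructs the bumps and proves that the prior has full support.
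* Appendix B proves a lower bound for all procedures and deduces Theorem 3.2.
* Appendix C contains the remaining proofs.

## A Properties of the Prior

### A.1 Proof of Lemma 4.1

Say that $u\in(-1,1)$ has *level* $\ell\ge1$ if it is an odd multiple of $2^{-\ell}$, and put $\phi_u(t):=\phi(2^\ell(t-u))$. Give the point $0$ level $0$. Two points of level $\ell$ are *partners* if they equal $v\pm2^{-\ell}$ for some $v$ of level $\ell-1$. Each $u$ of positive level has exactly one partner $u'$.

To *clear* a function $g$ at $u$ is to replace it by

$$
g-g(u)(\phi_u-\phi_{u'}).
$$

The new function vanishes at $u$. Apart from $u$ and $u'$, no point of the same or lower level changes its value, and nothing changes outside $(-1,1)$.

Put $S_L:=\{\pm(1-2^{-L}),\pm(1-2^{-L-1})\}$. We obtain $\Psi$ from $\phi$ by clearing a random finite set of points in increasing order of level.

* With probability $1/2$, clear $S_3$. Call the result $\Psi^\circ$.
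* For each $\ell\ge7$, with probability $2^{5-\ell}$, choose $H$ uniformly among the closed dyadic intervals of length $2^{-\ell}$ in $[-1,1]$ that do not contain $0$. One endpoint of $H$ has level $\ell$, and its midpoint has level $\ell+1$. Take the least $L\in\{3,5\}$ such that the other endpoint has neither level $L$ nor level $L+1$. Clear $S_L$ together with the endpoints and midpoint of $H$, omitting $\pm1$.

These probabilities sum to one. No two cleared points are partners, so $\Psi$ vanishes at all of them. Also $\Psi(0)=1$.

On a dyadic interval of length $2^{-j}$, any combination of $\phi$ and functions $\phi_u$ of level at most $j+1$ equals an affine function plus a multiple of the basis function at the midpoint. It therefore vanishes on the interval if it vanishes at the endpoints and midpoint.

It follows that $\Psi=0$ on $H$. Every $t$ with $2^{-\ell}\le|t|\le1$ lies in an admissible $H$ of length $2^{-\ell}$, which is chosen with probability at least $2^{5-\ell}2^{-\ell-1}\geq 4^{-\ell}$. This proves (b).

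It also follows that, once level $L+1$ has been processed, the function vanishes on both end intervals of length $2^{-L}$. A later clearing at $u$ is supported in a dyadic interval of length at most $2^{-L}$. That interval either misses the interiors of the end intervals or lies inside one of them. In the latter case $g(u)=0$ and nothing changes. This proves (a).

For (c), the map $t\mapsto x+th_J$ sends partners of level $\ell$ to $z\pm h$, where $h=2^{-\ell}h_J$ and $z$ is an odd multiple of $2h$. Cells of depth $d(J)+\ell$ have endpoints at multiples of $2mh$, and these are multiples of $4h$ because $m$ is even. Hence $z-h$ and $z+h$ are nodes of the same cell. By (2), the function $\Lambda_{z-h}-\Lambda_{z+h}$ is annihilated by $I$ and by every $\epsilon_K$. Since $I(\Lambda_x)\psi_x$ differs from $\Lambda_x$ by a combination of such functions, (c) follows from (2). ∎

### A.2 Proof of Lemma 4.2

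Let $\chi_x(y):=\Psi^\circ((y-x)/h_J)$ for $x\in X_J$. The expansion of $\Psi^\circ-\phi$ involves only levels 3 and 4. Its coefficients at those levels have absolute value at most

$$
\phi(7/8)\le\tfrac14\qquad\text{and}\qquad|\phi(15/16)-\phi(7/8)\phi(1/2)|\le\tfrac14,
$$

respectively. For an array $a=(a_x)$, define

$$
\|a\|:=\sum_{n\ge1}\max\{|a_x|:x\in X_J,\ d(J)=n\}.
$$

Bumps of equal depth do not overlap. Thus, if $\|a\|<\infty$,

$$
\sum_xa_x\chi_x=\sum_x(a+Aa)_x\Lambda_x,
$$

where both series converge uniformly and $A$ is a linear operator of norm at most $1/2$. The operator $\mathrm{Id}+A$ is invertible, so every finite combination of the $\Lambda_x$ is a uniform limit of finite combinations of the $\chi_x$.

Any $g\in C(D)$ is the uniform limit of its piecewise linear or quadratic interpolants on successively finer grids. Each of these is the initial interpolant $g_0$ plus a finite combination of the $\Lambda_x$. Finite sums $g_0+\sum_xa_x\chi_x$ are therefore dense in $C(D)$.

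Fix $n$. With positive probability, all nodes up to depth $n$ have $B_x=1$ and $\Psi_x=\Psi^\circ$, all nodes of depth $n+1$ have $B_x=0$, and all $C_{xx'}$ up to depth $n+1$ vanish. On this event $f$ is such a finite sum, over the nodes up to depth $n$. Its initial values are non-degenerate Gaussian. Almost surely, so are its coefficients at each depth, conditionally on the coarser ones. Hence every non-empty open set of initial values and coefficients has positive probability. ∎

## B Average-Case Analysis of Arbitrary Procedures

Call a node $x$ a *signal* if its cell is live and $B_x=1$. By (5), only signals contribute to the integration error. We show that no procedure finds signals at a rate above $p$ per evaluation, even when it is given extra information by an oracle.

### B.1 Notation and Set-Up

Fix a tree $T$. Until the proof of Theorem 3.2, all expectations are conditional on $\mathcal F_T$, and sums run over nodes $x\notin T$. Consider a procedure that knows $\mathcal F_T$ and makes $N$ further evaluations, called *queries*, with $\mathbb E[N]<\infty$.

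Let $\Theta_J$ collect the variables $B,\xi,C,\zeta$ of a cell $J$. Call $J$ *quiet* if all its Bernoulli variables are zero. Then

$$
\mathbb P(J\text{ is not quiet})\le mp+\tbinom m2q\le\beta. \tag{7}
$$

The oracle maintains a set of *exposed* nodes, initially those of $T$. A cell is *complete* if all its nodes are exposed, and $D$ is always complete.

> **Algorithm 2.** The oracle's response to a query $y$.
>
> Let $J$ be an incomplete cell of least depth containing $y$. If there is none, or if $y$ is an even multiple of $h_J$, read nothing. Otherwise write $y=x+th_J$ with $x\in X_J$ and $|t|<1$, say that the query is *assigned* to $x$, and perform two steps.
>
> 1. Read $\Psi_x$. If $\Psi_x(t)\ne0$, read $W_x$ and expose $x$. Otherwise the query *misses*.
> 2. If $t\ne0$, let $i\ge1$ be the least integer with $|t|>2^{-5-i}$. Let $J\supset K_1\supset\dots\supset K_i$ be successive children containing $y$, taking the left child in case of a tie. *Inspect* $K_i,K_{i-1},\ldots,K_1$ in this order, reading only whether each is quiet, and stop at the first quiet one. If none is quiet, *open* $J$: read all variables of $J$ and its descendants, and expose all their nodes.

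The *history* consists of $\mathcal F_T$, the auxiliary randomness and all readings so far. Whenever a node is exposed, all strict ancestors of its cell are complete. Its scale $s_x$ is then determined by the history.

**Lemma B.1.** *After the oracle has responded, $f(y)$ is determined by the history.*

*Proof.* The contribution of every exposed node to (3) is known. This settles the case where there is no $J$, and otherwise accounts for all depths below $d(J)$. If $y$ is an even multiple of $h_J$, all remaining bumps vanish at $y$.

Suppose that the query is assigned to $x$. The only bump of $J$ that can be non-zero at $y$ is $\psi_x$, and Step 1 determines its contribution. If $t=0$, all deeper bumps vanish at $y$.

If $t\ne0$, consider a cell $K$ of depth $d(J)+j$ with $1\le j<i$. Then $|y-x|\le2^{-5}h_K$, and $x$ is an even multiple of $h_K$. By Lemma 4.1(a), the bumps of $K$ vanish at $y$. Only $K_i$ and its descendants remain. If an inspected cell is quiet, all their coefficients are zero. Otherwise $J$ is opened and they are read. ∎

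Consequently, the procedure's decisions and output are functions of the history. Each reading is a function of just one of the independent variables $\Theta_J$, $\Psi_x$, and is selected using the earlier history. By induction on the oracle's steps, these variables remain independent given the history. Each has its prior law conditioned on the readings taken from it.

Call a cell *sealed* if it is contained in, or equal to, a cell that an inspection has found to be quiet. A sealed cell has no signals. After each response, every inspected cell is sealed or lies in an opened cell. We therefore have the following fact.

> **(F)** Suppose that a query is assigned to a node of an unsealed cell $J$. Before the response, the only readings from $\Theta_J$ are $(W_x)_{x\in S}$ for a proper subset $S\subset X_J$. Nothing has been read from any unsealed strict descendant of $J$.

### B.2 Expected Number of Exposed Signals

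The decoys ensure that a partially observed cell is unlikely to be fertile, whatever values have been seen.

**Lemma B.2.** *For $J\notin T$ and every proper subset $S\subset X_J$, almost surely*

$$
\mathbb P\big(J\text{ is fertile}\mid(W_x)_{x\in S}\big)\le\beta .
$$

*Proof.* Choose $v\in X_J\setminus S$. If $x\notin S$, then $B_x$ is independent of the observations. If $x\in S$, put

$$
Y:=B_x\xi_x+C_{xv}\zeta_{xv}.
$$

The observations are functions of $Y$ and of variables independent of $(B_x,Y)$. It therefore suffices to bound $\mathbb P(B_x=1\mid Y)$.

Let $g(t):=\frac12e^{-|t|}$. The standard normal density is at most $3g$. The density of $\xi_x+\zeta_{xv}$ is

$$
\mathbb E[g(t-\xi_x)]\le g(t)\,\mathbb E[e^{|\xi_x|}]\le3g(t).
$$

For every Borel set $A$, it follows that

$$
\mathbb P(B_x=1,\ Y\in A)\le3p\int_Ag,\qquad \mathbb P(Y\in A)\ge(1-p)q\int_Ag.
$$

Hence $\mathbb P(B_x=1\mid Y)\le4p/q$. Summing over the $m$ nodes gives the bound $4mp/q=\beta$. ∎

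**Lemma B.3.** *Consider an assigned query with $t\ne0$ and index $i$ as in Algorithm 2. Given the history before the response, the expected number of signals newly exposed in Step 2 is at most $\frac p4\,4^{-i-6}$.*

*Proof.* Suppose first that $K_i$ is sealed. Then either one of $K_1,\ldots,K_i$ is quiet, so that $J$ is not opened, or $J$ is itself sealed. In both cases no signal is exposed.

Otherwise $J,K_1,\ldots,K_i$ are all unsealed. By (F) and (7), $J$ is opened with probability at most $\beta^i$, independently of $\Theta_J$. Each unexposed node of $J$ has $B_x=1$ with conditional probability $p$. These nodes contribute at most $mp\beta^i$.

Now let $K$ be an unsealed descendant of $J$ at relative depth $n\ge1$. For the opening to expose a signal at a given node $u\in X_K$, the following conditionally independent events must all occur:

* $J$ is fertile, which has probability at most $\beta$ by (F) and Lemma B.2.
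* The $n-1$ cells strictly between $J$ and $K$ are fertile, which has probability at most $(mp)^{n-1}$.
* $B_u=1$, which has probability $p$.
* Those $K_j$ that are not on the path from $J$ to $K$ are not quiet. There are at least $i-n$ of them, so this has probability at most $\beta^{i-n}$.

There are $2^nm$ nodes at relative depth $n$, and sealed cells contribute nothing. Since $2mp/\beta\le1/2$, the total is at most

$$
mp\beta^i+\beta^{i+1}\sum_{n\ge1}\Big(\frac{2mp}\beta\Big)^n\le5mp\beta^i .
$$

Finally, $5m\beta^i\le2^{3-19i}\le2^{-2i-14}$ for every $i\ge1$. ∎

Let $\mathcal E$ be the final set of exposed nodes outside $T$, and let $Z$ be the number of signals in $\mathcal E$. Let $U$ be the number of queries that do not expose a new node in Step 1.

**Proposition B.4.** $\ \mathbb E[Z]\le p\,\mathbb E[N]-\frac p2\,\mathbb E[U]$.

*Proof.* Let $n_x$ be the number of queries assigned to $x$. Let $a_x$ indicate that $x$ is exposed in Step 1, and let $M_x$ indicate that a first query is assigned to $x$ and misses. Then

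$$
\sum_xa_x=N-U,\qquad\sum_x(n_x-a_x)\le U. \tag{8}
$$

When Step 1 is about to expose a new node $x$, either its cell is sealed or, by (F), $B_x$ is independent of the history. The expected number of signals exposed in Step 1 is therefore at most $p\,\mathbb E[N-U]$.

For Step 2, consider the first query assigned to $x$. At that time $\Psi_x$ has not been read. If $t\ne0$, Lemma 4.1(b) with $\ell=i+6$ shows that the query misses with conditional probability at least $4^{-i-6}$. By Lemma B.3, its expected yield of signals in Step 2 is at most $p/4$ times its probability of missing. Each later query assigned to $x$ has expected yield at most $p/4$. The total expected yield of Step 2 is thus at most

$$
\frac p4\sum_x\mathbb E\big[M_x+(n_x-1)_+\big].
$$

We claim that

$$
M_x+(n_x-1)_+\le2(n_x-a_x).
$$

For $n_x=0$ both sides vanish. For $n_x=1$ we have $M_x=1-a_x$. For $n_x\ge2$ the left side is at most $n_x\le2(n_x-1)$.

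By (8), Step 2 therefore contributes at most $\frac p2\mathbb E[U]$. Adding the two contributions proves the result. ∎

### B.3 A Lower Bound on the Risk

Put $Q_{\mathcal E}:=Q_T+\sum_{x\in\mathcal E}s_xB_x\xi_x$.

**Lemma B.5.**

$$
\mathbb E\big[(\hat I-I(f))^2\big]=\mathbb E\big[(\hat I-Q_{\mathcal E})^2\big]+\mathbb E\Big[\sum_{x\notin\mathcal E}s_x^2B_x\Big].
$$

*Proof.* Condition on all variables other than the $\xi_x$. The oracle's readings involve $\xi_x$ only if $x$ is exposed. The set $\mathcal E$ has countably many possible values, since it is a finite union of single nodes and subtrees.

For each possible value $A$, the event $\{\mathcal E=A\}$ is determined by $(\xi_x)_{x\in A}$. On that event, so are $\hat I$ and $Q_{\mathcal E}$. Given this event and these variables, the remaining $\xi_x$ are independent standard normals. By (5),

$$
I(f)-Q_{\mathcal E}=\sum_{x\notin A}s_xB_x\xi_x .
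$$

This sum has finitely many non-zero terms. They are conditionally centred and orthogonal, because each $s_x$ depends only on strictly coarser cells. Expanding the square gives the identity. ∎

**Proposition B.6.** *For every $b>0$,*

$$
\mathbb E\big[(\hat I-I(f))^2\big]+pb^2\,\mathbb E[N]\ \ge\ p\sum_{x\notin T}\mathbb E\big[\min(s_x,b)^2\big]+\frac{pb^2}2\,\mathbb E[U].
$$

*Proof.* The quantity $\min(s_x,b)^2B_x$ is at most $b^2$, and it vanishes unless $x$ is a signal. Hence

$$
\sum_{x\notin\mathcal E}s_x^2B_x\ \ge\ \sum_{x\notin T}\min(s_x,b)^2B_x-b^2Z.
$$

Take expectations, using the independence of $B_x$ and $s_x$. Then apply Lemma B.5 and Proposition B.4. ∎

### B.4 Proof of Theorem 3.2

Full support and square integrability were established in Section 4.2 and Appendix A.2. Take $T=\{D\}$ and $b=\kappa\tau$, so that $pb^2=\lambda\tau^2/(2m)=c$. Expectations now also average over the initial data.

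**Optimality.** $\mathtt{Adap}_\tau$ evaluates a node $x$ exactly when $s_x\ge b$. All such nodes lie in live cells, so it terminates almost surely. By (5), its error is

$$
\sum_x\mathbf 1[s_x<b]\,s_xB_x\xi_x,
$$

and the terms of this sum are orthogonal. Its risk is therefore

$$
\sum_x\mathbb E\big[ps_x^2\mathbf 1[s_x<b]+c\,\mathbf 1[s_x\ge b]\big]=p\sum_x\mathbb E\big[\min(s_x,b)^2\big]. \tag{9}
$$

By Proposition B.6, no procedure with $\mathbb E[N]<\infty$ has smaller risk. All other procedures have infinite risk.

**Uniqueness.** For a Bayes procedure, Proposition B.6 and (9) force $U=0$ almost surely. Thus every query is the first one assigned to its node, and none misses. A first query with $t\ne0$ misses with positive conditional probability, so almost surely every query has $t=0$.

Step 2 is then never performed, $\mathcal E$ is the set of evaluated points, and $N=|\mathcal E|$. No reading involves $B_x$ until $x$ is queried, so $B_x$ is independent of the pair $(s_x,\mathbf 1[x\in\mathcal E])$. Lemma B.5 gives

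$$
R_c=\mathbb E\big[(\hat I-Q_{\mathcal E})^2\big]+p\sum_x\mathbb E\big[s_x^2\mathbf 1[x\notin\mathcal E]+b^2\mathbf 1[x\in\mathcal E]\big].
$$

By (4), no $\epsilon_J$ has an atom away from zero, so $\mathbb P(s_x=b)=0$. Equality with (9) therefore requires $\mathcal E=\{x:s_x\ge b\}$ and $\hat I=Q_{\mathcal E}$ almost surely. These are the nodes and the output of $\mathtt{Adap}_\tau$.

**Failure probability.** The expected number of nodes in live cells is at most $2m/(1-2mp)$. The mean squared error of $\mathtt{Adap}_\tau$ is therefore at most

$$
pb^2\,\frac{2m}{1-2mp}\le2\lambda\tau^2 .
$$

Markov's inequality completes the proof. ∎

## C Remaining Proofs

### C.1 Proof of Proposition 3.1

Under a Gaussian prior, the posterior variance of $I(f)$ after any procedure is a deterministic function $v(X)$ of the set $X$ of further points evaluated. Put

$$
R^*:=\inf_X\{v(X)+c|X|\},
$$

where the infimum is over finite sets. Non-adaptive procedures have risks approaching $R^*$, and every procedure has risk at least $\mathbb E[v(X)+cN]\ge R^*$. A Bayes procedure must therefore satisfy $v(X)+cN=R^*$ almost surely, so its $N$ is almost surely bounded by $R^*/c$.

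On the other hand, the set of $f$ with $\eta_J>\tau$ for all cells of depth at most $n$ is open. It is non-empty by (2). Under full support, $\mathtt{Adap}_\tau$ thus exceeds any given number of evaluations with positive probability. ∎

### C.2 Proof of Theorem 4.3

For each fixed tree $T$, the data $\mathcal D_T$ and the event that this tree is produced are $\mathcal F_T$-measurable. We may therefore argue with $T$ fixed.

**Part 1.** Group the terms of the variance in (6) according to the leaf $J$ that contains them. The two children of $J$ contribute

$$
2mp\kappa^2\mu_J^2=\lambda\mu_J^2 .
$$

Scales do not increase along a branch, and they vanish below an infertile cell. The descendants at relative depth $n$ therefore contribute at most $\lambda\mu_J^2(2mp)^{n-1}$.

By (4), each descendant $K$ satisfies

$$
\mu_K=\mu_{K^-}\min\Big(1,\ \kappa\rho^{-d(K)}\Big|\sum_{x\in X_K}B_x\xi_x\Big|\Big). \tag{10}
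$$

The total contribution of $J$ is consequently $\lambda v_{d(J)}\mu_J^2$, for a deterministic constant with

$$
1\le v_{d(J)}\le(1-2mp)^{-1}<1+10^{-12}.
$$

Both moments in (6) are thus functions of $\mathcal D_T$, so they are also the moments given $\mathcal D_T$.

At termination of $\mathtt{Adap}_\tau$, each leaf $J$ has $\eta_J<\tau\le\eta_K$ for all its strict ancestors $K$. Hence $\mu_J=\eta_J$.

**Part 2.** Let $V$ be the current posterior variance, and put $b:=\kappa\max_J\mu_J$, with the maximum over leaves. If $b=0$, then $V=0$ and there is nothing to prove.

Otherwise $s_x\le b$ for every $x\notin T$. By Proposition B.6 and (6), any $2m$ further evaluations leave a conditional mean squared error of at least $V-2mpb^2$. Bisecting a maximising leaf removes from (6) exactly $2m$ terms, each equal to $pb^2$. By the tower property, it attains this bound.

**Part 3.** Let $J$ be a leaf with the largest $\eta_J$, and let $L$ be any leaf. Then $\mu_L\le\eta_L\le\eta_J$. When a strict ancestor $K$ of $J$ was bisected, $L$ was contained in some leaf $L'$ of the tree at that time. Hence $\mu_L\le\eta_{L'}\le\eta_K$. Taking the minimum over $J$ and its ancestors gives $\mu_L\le\mu_J$. ∎

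### C.3 Proof of Proposition 4.4

Let $G$ be the number of live cells. Explore them one at a time, starting from the two children of $D$. Each adds two more with probability at most $mp$, so

$$
\mathbb P(G>j)\le\mathbb P\big(2+2\,\mathrm{Bin}(j,mp)>j\big),
$$

which decays exponentially in $j$.

Consider the procedure that bisects whenever $\epsilon_J\ne0$, and that stops and returns $Q_2(D)$ if this would take more than $n$ evaluations. By (5), it is exact when $mG\le n$. Conditioning on the Bernoulli variables bounds its mean squared error by

$$
\kappa^2\,\mathbb E[\epsilon_D^2]\;\mathbb E\big[mG\,\mathbf 1[mG>n]\big],
$$

which is exponentially small in $n$.

Now fix $n$ points, and choose $j$ with $2n\le2^j<4n$. At least $n$ cells of depth $j$ contain none of these points in their interior. The data do not depend on the $\xi_x$ belonging to these cells or to their descendants. Conditioning on all other variables, as in Lemma B.5, bounds the mean squared error below by $mp\sum_K\mathbb E[s_K^2]$, where the sum is over these cells.

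Since $\rho\le1$, (10) gives

$$
\mathbb E[s_K^2]\ge\kappa^2\,\mathbb E[\epsilon_D^2]\,\theta^{j-1},\qquad \theta:=\mathbb E\Big[\min\Big(1,\ \kappa\Big|\sum_{x\in X_K}B_x\xi_x\Big|\Big)^2\Big]\in(0,1).
$$

As $\theta^{j-1}\ge(2n)^{\log_2\theta}$, the polynomial lower bound follows. ∎
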